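# How Many Datasets Are Consistent with a Private Neural Tangent Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Neural Tangent Kernel (NTK) regression protects the quadratic NTK matrix of $n$ points in $\mathbb R^d$ with the Gaussian Sampling Mechanism. Its analysis needs an invertible kernel matrix, which forces $n\le D:=d(d+1)/2$. We ask how many datasets are consistent with the released matrix beyond this limit, up to signs and a linear change of coordinates. For almost every dataset, there is a continuum when $n<D+d$ and exactly one when $n>D+d$. At $n=D+d$, we give the exact number over $\mathbb C$. It is $1,4,576$ for $d=2,3,4$, and it grows as $2^{d^3/2+O(d^2\log d)}$. The same number counts the quadratic Veronese varieties through $D+d$ general points. This solves the quadratic case of a problem of Deopurkar and Patel in every dimension. To our knowledge, that count was previously available only for conics and for surfaces (Coble, 1922).

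## 1 Introduction

Differential privacy (DP) requires that the output of an algorithm be plausible under many different training sets. Gu, Liang, Sha, Shi and Song [GLS+24] obtain DP for quadratic NTK regression. A central step replaces the kernel matrix $H$ by the empirical covariance $\widetilde H$ of Gaussian samples with covariance $H$. Their guarantee assumes $H\succeq\eta_{\min}I$ with $\eta_{\min}>0$.

The quadratic kernel has rank at most $D=d(d+1)/2$, so this assumption fails once $n>D$. In that regime, sampling randomizes the entries of $H$ but preserves its range. This raises a basic question:

*How many datasets could have produced the released kernel?*

The range turns out to be the coordinatewise square of the column space of the data. We therefore have to count the square roots of a subspace.

**Our contributions.** Let $U_d$ be the irreducible representation of $\mathrm{SL}_d$ with character $\prod_{i<j}(z_i+z_j)$. Define
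$$\mu_{d,r}:=\dim (U_d^{\otimes r})^{\mathrm{SL}_d},\qquad \nu_d:=2^{\binom{d-1}{2}}\mu_{d,d}.$$

**Theorem 1.1** (Main result, informal version of Theorem 4.3). *Count datasets up to signs and a linear change of coordinates. For almost every input, the released kernel is consistent with infinitely many datasets if $n<D+d$, with exactly $\nu_d$ complex datasets if $n=D+d$, and with only the true dataset if $n>D+d$.*

As a consequence, exactly $\nu_d$ quadratic Veronese varieties of dimension $d-1$ pass through $D+d$ general points (Corollary 4.4). The main step is a theorem on linear spaces in intersections of diagonal quadrics (Theorem 4.2).

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes definitions. Section 4 states the results, and Section 5 explains the proof. Section 6 computes small cases. Section 7 discusses the scope of the results, and Section 8 concludes. The proofs are in the appendix.

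## 2 Related Work

**Privacy by Gaussian Sampling.** The mechanism was analyzed in [AKT+23] and applied to attention matrices in [GSY23]. A lower bound on the spectrum already appears in the privacy analysis of random projections [BBDS12]; see also [HDSS26]. It is well understood that a data-dependent support is incompatible with DP. We determine how much this particular support reveals.

**Data Reconstruction.** Reconstruction from trained parameters in the NTK regime is studied in [LHL+24]. For private models, [BCH22, CBM26] consider an adversary who knows all records but one. Our observer knows no records and sees only $\widetilde H$.

**Veronese Varieties.** Deopurkar and Patel [DP24, Problem 1.1] ask for the number of Veronese varieties of each degree and dimension through the critical number of general points. The answer is $1$ for curves, $4$ for quadratic surfaces [Cob22], and $4246$ for cubic surfaces [DP24]. Following a question of Landesman and Patel [LP19], Shang [Sha24] proved the lower bound $2^{(d-1)(d-2)}$ for quadratic Veronese varieties of odd dimension $d-1$. For threefolds his bound is $64$, and our exact value is $576$.

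**Linear Spaces in Quadrics.** Debarre and Manivel [DM98] determine the dimension and degree of the family of linear spaces in a general complete intersection. We use their existence theorem and their Chern class calculation. Two general quadrics can be diagonalized simultaneously, but three or more cannot, so their dimension statement does not cover our case. The typical dimension of the square of a subspace over a finite field is studied in [CCMZ15]. We need to control the atypical subspaces. One of our tools is Castelnuovo's classical method of hyperplane sections.

## 3 Preliminary

Section 3.1 sets notation, Section 3.2 recalls the mechanism, and Section 3.3 defines what we count.

### 3.1 Notations

Throughout, $D:=d(d+1)/2$. A dataset is an $n\times d$ matrix $X$ with rows $x_1,\dots,x_n$, and $V(X)\subseteq\mathbb C^n$ is its column space. For subspaces $V,V'$, let $V*V'$ be the span of the coordinatewise products of their elements, and let $V^2:=V*V$. A subspace of dimension $d$ is *full* if $\dim V^2=D$. Equivalently, no nonzero quadratic form vanishes on all rows of a basis matrix. We write $\mathrm{Gr}(d,n)$ for the Grassmannian of $d$-dimensional subspaces of $\mathbb C^n$.

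### 3.2 Neural Tangent Kernel and Gaussian Sampling

**Definition 3.1** (Quadratic NTK, [GLS+24]). Draw $\omega_1,\dots,\omega_m\sim\mathcal N(0,I_d)$ independently, and let $\Omega:=\frac1m\sum_l\omega_l\omega_l^\top$. The discrete and continuous kernels are
$$H^{\rm dis}_{i,j}:=(x_i^\top\Omega x_j)(x_i^\top x_j),\qquad H^{\rm cts}_{i,j}:=(x_i^\top x_j)^2.$$
We write $H$ for either one. A different weight variance only rescales $H$.

**Definition 3.2** (Gaussian Sampling Mechanism, [AKT+23, GSY23]). Draw $g_1,\dots,g_k\sim\mathcal N(0,H)$ independently, and release $\widetilde H:=\frac1k\sum_l g_lg_l^\top$.

### 3.3 Candidates

**Definition 3.3** (Candidate). Two datasets are *equivalent* if $x_i'=\pm Gx_i$ for all $i$, with one invertible matrix $G$ and arbitrary signs. A *candidate* for $\widetilde H$ is an equivalence class of matrices $X'\in\mathbb C^{n\times d}$ such that $V(X')^2$ is the complex range of $\widetilde H$. It is *real* if it contains a real matrix.

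**Definition 3.4** (Generic dataset). A real dataset is *generic* if, after its rows are rescaled by nonzero real numbers, its entries are algebraically independent over $\mathbb Q$.

Almost every dataset is generic, and so is almost every dataset of unit vectors.

## 4 Main Results

We first relate candidates to the mechanism, then state the geometric theorem, and finally combine the two.

### 4.1 What the Release Reveals

**Lemma 4.1** (Range of the release). *Let $m\ge d$ and $k\ge D$. Almost surely, $H$ and $\widetilde H$ both have range $V(X)^2$. The output laws of two real datasets are mutually absolutely continuous if $V(X)^2=V(X')^2$, and mutually singular otherwise.*

Thus the real candidates are exactly the datasets that the release cannot rule out.

### 4.2 Linear Spaces in Diagonal Quadrics

For $w\in\mathbb C^{r\times n}$, call $V\subseteq\mathbb C^n$ *$w$-isotropic* if the $r$ forms $\sum_i w_{l,i}v_i^2$ vanish on $V$. This is the same as $V^2\subseteq\ker w$. Call $w$ *generic* if its entries are algebraically independent over $\mathbb Q$. Define
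$$N(d):=(r/2+1)d+r/2 .$$

**Theorem 4.2** (Diagonal quadrics). *Let $r\ge\max\{d,2\}$ and let $w$ be generic.*

- *Part 1. A $w$-isotropic subspace of dimension $d$ exists if and only if $n\ge N(d)$. These subspaces then form a variety of dimension $d(n-N(d))$.*
- *Part 2. If $n=N(d)$, there are exactly $2^{dr}\mu_{d,r}$ of them, and all are full.*

### 4.3 Main Theorem

**Theorem 4.3** (Datasets consistent with the release). *Let $d\ge2$, $m\ge d$, $k\ge D$ and $n\ge D$. For generic $X$, the following hold almost surely.*

- *Part 1. If $n<D+d$, the real candidates near $X$ form a manifold of dimension $\binom d2(D+d-n)$.*
- *Part 2. If $n=D+d$, there are exactly $\nu_d$ candidates. Moreover, $\log_2\nu_d=d^3/2+O(d^2\log d)$.*
- *Part 3. If $n>D+d$, the class of $X$ is the only candidate. If the rows are known to have unit norm, then $\widetilde H$ determines them up to signs and one orthogonal map. In particular, it determines $H^{\rm cts}$ exactly.*

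A *quadratic Veronese variety* is the image of $\{[xx^\top]:x\in\mathbb C^d\setminus\{0\}\}\subset\mathbb P^{D-1}$ under a projective automorphism.

**Corollary 4.4** (Veronese count). *Exactly $\nu_d$ quadratic Veronese varieties pass through $D+d$ general points of $\mathbb P^{D-1}$.*

## 5 Technical Overview

Section 5.1 isolates the difficulty, and Sections 5.2 and 5.3 describe the two steps that resolve it.

### 5.1 From Square Roots to Isotropic Subspaces

Let $n=D+d$, and write the observed range as $\ker w$, where $w$ has $r=d$ rows. The inclusion $V^2\subseteq\ker w$ defines the zero locus of a section of a vector bundle, so a Chern number predicts how many solutions it has. However, a solution that is not full is not a square root, and such solutions could absorb part of the Chern number. We must show that there are none.

A subspace that is isotropic for generic $w$ must depend on at least $r\dim V^2$ parameters. We prove that a subspace that is not full depends on too few.

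### 5.2 Counting Parameters One Component at a Time

If $V(X)$ is not full, the quadrics through the rows of $X$ cut out a proper cone. We reveal its components in order of decreasing dimension and bound the parameters of each by hyperplane sections. Induction on $d$ bounds the number of rows in each intermediate span. The resulting inequality suffices unless the cone has both a component of dimension above $r/2$ and a smaller component that enlarges the span by exactly one.

### 5.3 The Remaining Case

Consider the spans of the large components. If each span misses many rows, those rows have little freedom, and this pays for the loss. Otherwise some span $L$ misses few rows. The linear forms vanishing on $L$ then give a small isotropic subspace with small support. We add coordinates, extend this subspace, and apply the induction hypothesis to the extension. This controls the rows outside $L$.

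## 6 Examples

The Weyl integration formula and the identity $(z_i-z_j)(z_i+z_j)=z_i^2-z_j^2$ give
$$\mu_{d,d}=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\Big[\prod_i z_i^{\binom{d-1}2+2(\pi(i)-i)}\Big]\prod_{i<j}(z_i+z_j)^{d-2},$$
where brackets extract a coefficient. For $d=4$, the contributing exponents are $(3,3,3,3)$, three rearrangements of $(5,3,3,1)$, and $(5,1,5,1)$. Hence $\mu_{4,4}=152-3\cdot28+4=72$.

| $d$ | $n=D+d$ | $\mu_{d,d}$ | $\nu_d$ | Previously known |
|---|---|---|---|---|
| 2 | 5 | 1 | 1 | one conic through five points |
| 3 | 9 | 2 | 4 | 4 [Cob22] |
| 4 | 14 | 72 | 576 | at least 64 [Sha24] |

## 7 Discussion

**Does this contradict private NTK regression?** No. The guarantee of [GLS+24] assumes $\eta_{\min}>0$, and its experiments have $n<D$. Our results describe what the intermediate matrix $\widetilde H$ exposes when that assumption fails. They make no claim about an observer who sees only one prediction.

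**Are many candidates enough for privacy?** No. For generic $X$ and any $n>D$, shrinking $x_n$ by an arbitrarily small amount changes $V(X)^2$. By Lemma 4.1, releasing $\widetilde H$ is then not $(\epsilon,\delta)$-DP for any $\delta<1$. DP thus fails at $D+1$ points, and $d$ further points determine the whole dataset up to equivalence.

**What remains open?** Identification assumes exact arithmetic, and we give no efficient reconstruction algorithm. At $n=D+d$ the count is over $\mathbb C$. For real candidates we show only that their number lies between $1$ and $\nu_d$.

## 8 Conclusion

Gaussian sampling of a singular quadratic NTK releases the square of the column space of the data. We determined when this square has infinitely many, finitely many, or a unique class of roots, and we counted the roots in the finite case. The count extends Coble's theorem to all dimensions.

# Appendix

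**Roadmap.** Appendix A collects standard tools. Appendix B bounds the parameters of a cone cut out by quadrics. Appendix C carries out the induction. Appendix D proves the statements of Section 4. Appendices B and C do not involve the mechanism, and they reuse the letters $k$, $m$ and $g$.

## A Basic Tools

### A.1 Transcendence Degree

For a finite collection $\xi$ of complex matrices, subspaces or varieties, let $\operatorname{td}(\xi)$ be the transcendence degree over $\mathbb Q$ of its field of definition. Let $\operatorname{td}(\xi\mid\zeta):=\operatorname{td}(\xi,\zeta)-\operatorname{td}(\zeta)$. We also condition on subfields. A *generic point* of an irreducible variety over a field of definition $F$ is one that lies on no proper subvariety defined over $F$. Such points exist when $F$ is countable.

**Fact A.1.** *Let $F\subset\mathbb C$ be countable and algebraically closed.*

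- *A point $\xi$ of an irreducible $F$-variety $Y$ has $\operatorname{td}(\xi\mid F)\le\dim Y$, with equality exactly when it is generic.*
- *For a tuple $\xi$, the vectors $\partial\xi$, with $\partial$ ranging over the $F$-derivations of $\mathbb C$, form a complex vector space of dimension $\operatorname{td}(\xi\mid F)$.*

**Lemma A.2.** *If $V$ is isotropic for a generic $w\in\mathbb C^{r\times n}$, then for every $\xi$,*
$$0\le\operatorname{td}(V,\xi\mid w)\le\operatorname{td}(V,\xi)-r\dim V^2 .$$

*Proof.* The rows of $w$ lie in $(V^2)^\perp$, so $\operatorname{td}(w\mid V,\xi)\le r(n-\dim V^2)$. On the other hand, $\operatorname{td}(w)=rn$. ∎

### A.2 Geometric Tools

**Fact A.3** (Hyperplane sections, [Har92, Lecture 18]). *Let $Z$ be an irreducible cone of dimension $k\ge2$ that spans a vector space $\Lambda$. Its intersection with a general hyperplane of $\Lambda$ spans that hyperplane, and is irreducible if $k\ge3$.*

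**Lemma A.4** ([DM98, Théorème 2.1]). *Let $r\ge2$ and $n\ge N(d)$. Any $r$ quadratic forms on $\mathbb C^n$ vanish on a common subspace of dimension $d$. For general forms, the scheme of such subspaces is smooth of dimension $d(n-N(d))$.*

**Lemma A.5** (Chern number, cf. [DM98, Section 4]). *Let $r\ge2$ and $n=N(d)$, and let $\mathcal S$ be the tautological bundle on $\mathrm{Gr}(d,n)$. The top Chern number of $(\mathrm{Sym}^2\mathcal S^*)^{\oplus r}$ is $2^{dr}\mu_{d,r}$, and it is positive.*

*Proof.* The rank is $rD=d(n-d)$. In the Chern roots $z_i$ of $\mathcal S^*$, the top class is
$$\prod_{i\le j}(z_i+z_j)^r=2^{dr}(z_1\cdots z_d)^r\prod_{i<j}(z_i+z_j)^r .$$
Integration extracts the coefficient of the Schur polynomial $(z_1\cdots z_d)^{n-d}$. This is the only Schur polynomial of its degree that gives the trivial representation of $\mathrm{SL}_d$, so the coefficient is $2^{dr}\mu_{d,r}$. Positivity follows from Lemma A.4. ∎

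## B Parameters of a Cone Cut Out by Quadrics

**Condition B.1.** We use the following setting.

- Let $r\ge d$, and let $\mathcal Z\subseteq\mathbb C^d$ be the zero set of some quadratic forms, with $\mathcal Z\ne\{0\}$.
- Let $Z_1,\dots,Z_T$ be its irreducible components, of dimensions $K=k_1\ge\dots\ge k_T\ge1$. Set $k_{T+1}:=0$.
- Let $L_t$ be the span of $Z_1,\dots,Z_t$, with $L_0=0$. Set $b_t:=\dim L_t$ and $\sigma_t:=b_t-b_{t-1}$.
- Let $I_t$ be the space of quadratic forms vanishing on $Z_1,\dots,Z_t$, where $I_0$ consists of all forms. Set $\rho_t:=\dim I_{t-1}/I_t$ and $\rho(\mathcal Z):=\sum_t\rho_t$.
- Let $\beta_t:=\dim\operatorname{span}Z_t$, $g_t:=\beta_t-k_t$, and $P_t:=\operatorname{td}(Z_t\mid Z_1,\dots,Z_{t-1})$.
- Define the *saving* $s_t:=r\rho_t+d\sigma_t-(r/2+1)\sigma_tk_t-P_t$.

In this section we fix $t$ and drop the subscript. Let $F$ be the algebraic closure of the field of definition of $Z_1,\dots,Z_{t-1}$. Put
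$$\Lambda:=\operatorname{span}Z,\qquad \tau:=\dim(\Lambda\cap L_{t-1})=\beta-\sigma,\qquad u:=\rho-\sigma k/2.$$
Let $A\subseteq\Lambda^*$ be the $\sigma$-dimensional space of linear forms vanishing on $\Lambda\cap L_{t-1}$. We view $R:=I_{t-1}/I_t$ as a space of functions on $Z$. It contains the restriction of $A\cdot\Lambda^*$.

### B.1 Conditions Imposed by a Component

**Lemma B.2.** *Suppose $\sigma\ge1$. Then*
$$u\ge g+\tfrac12\sigma(k-\sigma+1)\ \text{ if }\sigma\le k,\qquad u\ge\tau+\tfrac12k(\sigma-k+1)\ \text{ if }\sigma\ge k.$$
*In particular $u\ge k/2$, and $u\ge\tau$ when $\sigma\ge2$.*

*Proof.* Choose general $\ell_1,\dots,\ell_{k-1}\in\Lambda^*$. For $0\le j\le k-1$, let $\Lambda_j:=\{\ell_1=\dots=\ell_j=0\}$ and $Z^{(j)}:=Z\cap\Lambda_j$. By Fact A.3, $Z^{(j)}$ spans $\Lambda_j$, and it is irreducible for $j\le k-2$.

For $j\le k-2$, let $R_j$ consist of the elements of $R|_{Z^{(j)}}$ that vanish on $Z^{(j+1)}$. Let $R_{k-1}:=R|_{Z^{(k-1)}}$. Then $\rho=\sum_j\dim R_j$. For $j\le k-2$, the space $R_j$ contains $\ell_{j+1}A|_{Z^{(j)}}$, so
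$$\dim R_j\ge\min\{\sigma,\beta-j\}.\tag{1}$$
A fixed nonzero $\alpha\in A$ vanishes on none of the finitely many lines that form $Z^{(k-1)}$. Since $R_{k-1}$ contains the restriction of $\alpha\Lambda^*$, it has dimension at least $g+1$. Hence
$$\rho\ge g+1+\sum_{j=0}^{k-2}\min\{\sigma,\beta-j\}.$$
For $\sigma\le k$, the inequality $\beta\ge k$ gives $\rho\ge g+\sigma k-\binom\sigma2$. For $\sigma\ge k$, the inequality $\beta\ge\sigma$ gives $\rho\ge\tau+\sigma k-\binom k2$. These are the two stated bounds. The last assertions follow from them and from $\tau=g+k-\sigma$. ∎

### B.2 Deformations of a Component

**Lemma B.3.** *Under Condition B.1, we have:*

- *Part 1. $P\le(d-k)\rho$ and $\operatorname{td}(Z\mid F,\Lambda)\le g\rho$.*
- *Part 2. If $\sigma\ge1$ and $c:=\sigma(\beta+\tau+1)/2-\rho$, then $\operatorname{td}(Z\mid F,\Lambda)\le g\rho-(k-1)(c-g)$.*

*Proof of Part 1.* Let $I:=I_t$. Its zero set contains $Z$ and lies in $\mathcal Z$, so $Z$ is one of its components. Thus $P\le\operatorname{td}(I\mid F)$.

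An $F$-derivation $\partial$ acts on coefficients and preserves $I_{t-1}$. It defines a linear map $\phi:I\to R$ by $Q\mapsto\partial Q\bmod I$. By Fact A.1, applied in a chart of the Grassmannian of $I_{t-1}$, these maps form a space of dimension $\operatorname{td}(I\mid F)$.

View $\phi$ as an $I^*$-valued function on $Z$. For $x\in Z$, differentiating $Q(x)=0$ gives $(\partial Q)(x)=-\nabla Q(x)\cdot\partial x$. Therefore
$$\phi(x)\in E_x:=\{Q\mapsto\nabla Q(x)\cdot y\ :\ y\in\mathbb C^d\}\subseteq I^*.$$
We have $\dim E_x\le d-k$ at smooth points of $Z$, and hence at all points by semicontinuity. Since $\phi$ is determined by its values at $\rho$ suitable points, $P\le(d-k)\rho$.

For the second bound, adjoin the field of definition of $\Lambda$ to $F$, restrict all forms to $\Lambda$, and repeat the argument there. Now $\dim E_x\le g$.

*Proof of Part 2.* We continue inside $\Lambda$, with $I:=I_t|_\Lambda$. It suffices to bound the dimension of
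$$M:=\{\phi\in I^*\otimes R:\ \phi(x)\in E_x\text{ for all }x\in Z\}.$$
Filter $M$ by vanishing on the slices $Z^{(j)}$ of Lemma B.2. The successive quotients embed in
$$M_j:=\{\phi\in I^*\otimes R_j:\ \phi(x)\in E_x\text{ for all }x\in Z^{(j)}\}.$$
As in Part 1, $\dim M_{k-1}\le g\dim R_{k-1}$.

Fix $j\le k-2$, and put $h:=\dim R_j$. Take general points $y_0,\dots,y_h$ of the irreducible variety $Z^{(j)}$. Evaluations at any $h$ of them form a basis of $R_j^*$. So each $\phi\in M_j$ is determined by its values at these points, and the values satisfy a fixed relation $\sum_i\lambda_i\phi(y_i)=0$ with every $\lambda_i\ne0$. Hence
$$\dim M_j\le g(h+1)-\dim\sum_iE_{y_i}.\tag{2}$$

Since $\dim(A\cdot\Lambda^*)=\sigma(\beta+\tau+1)/2$, the space $I':=I\cap(A\cdot\Lambda^*)$ has dimension at least $c$. We claim that a form $Q\in I'$ with $\nabla Q(y_i)=0$ for all $i$ is zero.

- If $\beta-j\le\sigma$, then by (1) the $y_i$ span $\Lambda_j$. Thus $Q$ is a polynomial in $\ell_1,\dots,\ell_j$. These forms are algebraically independent on $Z$, and $Q$ vanishes on $Z$, so $Q=0$.
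- If $\beta-j>\sigma$, then $\Lambda_j+(\Lambda\cap L_{t-1})=\Lambda$. By (1), some $\sigma$ of the $y_i$ span a complement of $\Lambda\cap L_{t-1}$. The form $Q$ has this complement in its kernel and vanishes on $\Lambda\cap L_{t-1}$, so $Q=0$.

The claim says that the annihilator of $\sum_iE_{y_i}$ meets $I'$ trivially, so $\dim\sum_iE_{y_i}\ge c$. By (2), $\dim M_j\le g\dim R_j-(c-g)$. Summing the bounds on all the $M_j$ finishes the proof. ∎

### B.3 Savings

**Lemma B.4.** *Under Condition B.1, we have:*

- *Part 1. If $\sigma=0$, then $s\ge0$.*
- *Part 2. If $t=1$, then $s\ge rK/2+(r-\beta)Kg/2+\binom{g+1}2$.*
- *Part 3. If $\sigma\ge2$, then $s\ge(r-b+1)u$.*
- *Part 4. If $\sigma=1$, then $s\ge rk/2-(k-1)(K-k+1)$.*

*Proof of Part 1.* Lemma B.3 gives $s\ge(r-d+k)\rho\ge0$.

*Proof of Parts 2 and 3.* Choosing first $\Lambda\cap L_{t-1}$ and then $\Lambda$ shows that $\operatorname{td}(\Lambda\mid F)\le\tau(b-\beta)+\sigma(d-\beta)$. Therefore
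$$\begin{aligned}
s&\ge ru+\sigma g-\tau(b-\beta)-g\rho+(k-1)(c-g)\\
&=(r-b+1)u+(b-\beta)(u-\tau)+B/2,
\end{aligned}\tag{3}$$
where
$$B:=\sigma g+(k-1)\big((\sigma-2)\tau+2k-\sigma\big).$$
The first step of (3) uses Part 2 of Lemma B.3. The second substitutes the value of $c$, together with $\rho=u+\sigma k/2$ and $\beta=\sigma+\tau=g+k$.

If $t=1$, then $\tau=0$ and $\sigma=\beta=b$. Hence $B=g(g+1)+k(k-1)$, and $u\ge k(g+1)/2$ by Lemma B.2. Substituting into (3) gives Part 2.

If $\sigma\ge2$, then $u\ge\tau$. Also $B\ge0$: this is immediate if $\sigma\le2k$, and otherwise it follows from $g>k$. This gives Part 3.

*Proof of Part 4.* Let $\alpha$ span $A$. The space $R$ is spanned by $\alpha\Lambda^*$ and $\rho-\beta\ge0$ further functions. So the intersection of $Z$ with the zero set of $I_{t-1}$ is cut out in $Z$ by $1+\rho-\beta$ homogeneous equations. It has a component $\Gamma$ of dimension at least
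$$m:=\max\{0,\ k-1-(\rho-\beta)\}.$$

Let $y$ be a generic point of $\Gamma^m$ over a field of definition of $\Gamma$ and $Z$ containing $F$. Its $m$ entries are linearly independent, and $\operatorname{td}(y\mid F,Z)\ge m^2$. The zero set of $I_{t-1}$ is defined over $F$ and lies in $\mathcal Z$, so $\operatorname{td}(y\mid F)\le mK$. Revealing $y$, then $\Lambda$, then $Z$, we obtain
$$P+m^2\le mK+(\beta-m)(d-\beta)+g\rho .$$
Put $\gamma:=k-1-m\ge0$, so that $\rho\ge\beta+\gamma$. Then
$$\begin{aligned}
s&\ge(r-g)\rho+d-(\beta-m)(d-\beta)-(r/2+1)k-m(K-m)\\
&\ge(r-g)(\beta+\gamma)+r-(\beta-m)(r-\beta)-(r/2+1)k-m(K-m)\\
&=rk/2+g+\gamma k-m(K-m)\\
&\ge rk/2-(k-1)(K-k+1).
\end{aligned}$$
The first step uses the bound on $P$. The second uses $\rho\ge\beta+\gamma$, $d\le r$ and $\beta-m\ge1$. The third uses $\beta-m=g+1+\gamma$. The last uses
$$(k-1)(K-k+1)-m(K-m)=\gamma(K-k+1-m)\ge-\gamma k.\qquad∎$$

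## C Parameters of an Isotropic Subspace

**Lemma C.1** (Key estimate). *Assume the following.*

- *Let $r\ge2$ and $1\le d\le r$, and let $w\in\mathbb C^{r\times n}$ be generic.*
- *Let $V$ be $w$-isotropic of dimension $d$.*
- *Let $\theta:=n-N(d)$ and $f(V):=\operatorname{td}(V)-r\dim V^2$.*

*Then we have:*

- *Part 1. $0\le f(V)\le d\theta$. In particular, $n\ge N(d)$.*
- *Part 2. If $V$ is not full, then $f(V)<d\theta$.*
- *Part 3. If $V$ is not full and $d\le r/2$, then $f(V)\le d(\theta-r/4)$.*

We fix $r$ and use induction on $d$, for all $n$ at once. Lemma A.2 gives $f(V)\ge0$. If $V$ is full, then $f(V)\le d(n-d)-rD=d\theta$, and this covers $d=1$. For the rest of the section, $V$ is not full, and Lemma C.1 holds in all smaller dimensions.

### C.1 Extending a Small Isotropic Subspace

**Lemma C.2.** *Assume the following.*

- *Let $V'\subseteq\mathbb C^S$ have dimension $a\ge1$ and be isotropic for a generic $w'\in\mathbb C^{r\times S}$.*
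- *Let $\eta:=|S|-(r/2+1)a$.*
- *Let $j$ be a positive odd integer with $\eta<rj/2$, $a+j\le r/2$ and $a+j<d$.*
- *Let $O:=\{y\in\mathbb C^S: y*V'\subseteq\ker w'\}$ and $e:=\dim O-a$.*

*Then $e\le\eta$ and $\operatorname{td}(V'\mid w')<(a+j)(\eta-e)$.*

*Proof.* The $r$ diagonal forms descend to $O/V'$. If $e\ge N(j)$, Lemma A.4 extends $V'$ to an isotropic subspace of dimension $a+j$. Induction then gives $|S|\ge N(a+j)$, which contradicts $\eta<rj/2$. So $n':=N(j)-e$ is positive, and it is an integer because $j$ is odd.

Append to $w'$ a block of $n'$ columns that is generic over $(V',w')$, and call the result $\widetilde w$. The forms of $\widetilde w$ descend to $(O\oplus\mathbb C^{n'})/V'$, which has dimension $N(j)$. By Lemma A.4, there is a $\widetilde w$-isotropic subspace $\widetilde V\supset V'$ of dimension $a+j$. The number of coordinates is now
$$\widetilde n=|S|+n'=N(a+j)+\eta-e .$$
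Induction gives $e\le\eta$. Consequently $n'-j=r(j+1)/2-e>0$. By Lemma A.2,
$$\operatorname{td}(V'\mid w')=\operatorname{td}(V'\mid\widetilde w)\le\operatorname{td}(V',\widetilde V)-r\dim\widetilde V^2.\tag{4}$$

Suppose $\widetilde V$ is full. We have $\operatorname{td}(V',\widetilde V)\le a(|S|-a)+j(\widetilde n-a-j)$. So the right side of (4) is at most $(a+j)(\eta-e)-a(n'-j)$, which suffices.

Suppose $\widetilde V$ is not full. Since $\operatorname{td}(V'\mid\widetilde V)\le aj$, Part 3 in dimension $a+j$ bounds the right side of (4) by $(a+j)(\eta-e-r/4)+aj$. This suffices because $aj\le(a+j)^2/4<(a+j)r/4$. ∎

### C.2 Summing over Components

Choose a basis matrix $X$ of $V$ that is generic over $V$, so that $\operatorname{td}(X)=\operatorname{td}(V)+d^2$. For a subspace $L\subseteq\mathbb C^d$, define
$$\eta(L):=\#\{i:x_i\notin L\}-(r/2+1)(d-\dim L).$$
The linear forms vanishing on $L$ give a subspace of $V$ of dimension $d-\dim L$, supported on $\{i:x_i\notin L\}$. Applying Part 1 to this subspace gives
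$$\eta(L)\ge r/2\quad\text{for }0\ne L\ne\mathbb C^d,\qquad\text{while}\qquad\eta(\mathbb C^d)=0.\tag{5}$$
For a cone as in Condition B.1, define
$$\Sigma(\mathcal Z):=\sum_ts_t-rK/2+\sum_t\eta(L_t)(k_t-k_{t+1}).$$

**Lemma C.3.** *For every such cone,*
$$\operatorname{td}\big(\mathcal Z,(x_i)_{x_i\in\mathcal Z}\big)\le r\rho(\mathcal Z)+db_T+K\theta-\Sigma(\mathcal Z).$$

*Proof.* Given the components, a row on $Z_t$ contributes at most $k_t=\sum_{t'\ge t}(k_{t'}-k_{t'+1})$. This row lies in $L_{t'}$ for all $t'\ge t$. So the left side is at most
$$\sum_tP_t+\sum_t\#\{i:x_i\in L_t\}\,(k_t-k_{t+1}).$$
Now substitute $\#\{i:x_i\in L_t\}=(r/2+1)b_t+\theta+r/2-\eta(L_t)$. The claim follows from $\sum_tb_t(k_t-k_{t+1})=\sum_t\sigma_tk_t$ and the definition of $s_t$. ∎

From now on, $\mathcal Z$ is the zero set of all quadratic forms that vanish on the rows of $X$. Then $\rho(\mathcal Z)=\dim V^2$, $b_T=d$ and $K<d$. Lemma C.3 becomes
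$$f(V)\le K\theta-\Sigma(\mathcal Z).\tag{6}$$
Since $f(V)\ge0$ and $1\le K<d$, it suffices to prove Parts 2 and 3 with the factor $K$ in place of $d$. Part 1 then follows from Part 2.

### C.3 Proof of Part 3

Let $d\le r/2$. Then $K<r/2$, so Lemma B.4 gives $s_1\ge rK/2$ and $s_t\ge0$ for all $t$. By (6), it is enough to show $\Sigma(\mathcal Z)\ge rK/4$.

If $g_1\ge1$, this follows from Part 2 of Lemma B.4. Otherwise $b_1=K<d$. Let $t\ge2$ be the first index with $b_t=d$. By (5),
$$\Sigma(\mathcal Z)\ge r(K-k_t)/2+s_t .$$
If $\sigma_t\ge2$, then $s_t\ge rk_t/4$ by Lemmas B.2 and B.4. If $\sigma_t=1$, then $s_t\ge rk_t/2-K^2/4$. In both cases $\Sigma(\mathcal Z)\ge rK/4$. ∎

### C.4 Proof of Part 2

Put $\Delta:=K-r/2$. Call $t\ge2$ *exceptional* if $\sigma_t=1$ and $k_t\le r/2<K$. Part 4 of Lemma B.4 gives three estimates for indices $t\ge2$ with $\sigma_t=1$.

- If $K\le r/2$, then $s_t>0$.
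- If $k_t>r/2$, then $K\le b_t-1$ implies $s_t>k_t(r-b_t)\ge0$.
- If $t$ is exceptional, then $s_t\ge r/2-(k_t-1)(\Delta-k_t+1)>-\Delta^2/4$.

Together with Part 3 of that lemma, these show that every nonexceptional $t\ge2$ with $\sigma_t\ge1$ has $s_t>0$.

**Case 1: no index is exceptional.** Since $K<d$, either $g_1\ge1$ or some $t\ge2$ has $\sigma_t\ge1$. Hence $\Sigma(\mathcal Z)>0$, and (6) finishes this case.

Now suppose an exceptional index exists, so that $\Delta>0$. Let $p$ be the last index with $k_p>r/2$. Every exceptional index is larger than $p$, so $b_p<d$. Choose $q\le p$ minimizing $\eta(L_q)$, and set
$$L:=L_q,\qquad b:=b_q,\qquad a:=d-b,\qquad\eta:=\eta(L).$$
Then $\eta\ge r/2$ and $1\le a\le r-K=r/2-\Delta$. Each exceptional index enlarges the span, so there are at most $a$ of them.

**Case 2: $\eta\ge a\Delta/4$.** Since $k_{p+1}\le r/2$, we have
$$\Sigma(\mathcal Z)>\eta(K-k_{p+1})-a\Delta^2/4\ge\eta\Delta-a\Delta^2/4\ge0,$$
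and (6) applies again.

**Case 3: $\eta<a\Delta/4$.** We bound the rows inside and outside $L$ separately.

*Rows inside $L$.* We first show that
$$s_1\ge rK/2+g_1\eta,\qquad s_t\ge\sigma_t\eta\quad(2\le t\le q).\tag{7}$$
For $t\le q$ we have $r-b_t\ge a$. The first bound follows from Part 2 of Lemma B.4 and $aK/2\ge\eta$. For the second, there are three possibilities.

- If $\sigma_t=0$, it is Part 1 of Lemma B.4.
- If $\sigma_t=1$, then $s_t>k_ta>ra/2\ge\eta$.
- If $\sigma_t\ge2$, then $\sigma_t\le r-K<k_t-\Delta$. Lemmas B.2 and B.4 give $s_t\ge a\sigma_t\Delta/2\ge\sigma_t\eta$.

The cone $\mathcal Z':=\mathcal Z\cap L$ is also cut out by quadrics. Its components are $Z_1,\dots,Z_q$, followed by components of dimension at most $k_q$. The latter do not enlarge the span, so their savings are nonnegative. We have $g_1+\sum_{t=2}^q\sigma_t=b-K$. Thus (7) and the minimality of $\eta$ give
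$$\Sigma(\mathcal Z')\ge(b-K)\eta+K\eta=b\eta.$$
By Lemma C.3,
$$\operatorname{td}\big(\mathcal Z',(x_i)_{x_i\in L}\big)\le r\rho(\mathcal Z')+db+K\theta-b\eta.\tag{8}$$

*Rows outside $L$.* Let $S:=\{i:x_i\notin L\}$. Choose coordinates on $\mathbb C^d$, defined over the field of $L$, whose first $a$ members vanish on $L$. Let $Y$ be the $S\times d$ matrix of the rows $(x_i)_{i\in S}$ in these coordinates. Its first $a$ columns span a subspace $V'\subseteq\mathbb C^S$ of dimension $a$. Put $C:=V'*V(Y)$.

Extended by zero, $C$ is a subspace of $V^2$, and it comes from quadratic forms that vanish on $L$. Since $V^2$ is identified with the space of quadratic forms restricted to $\mathcal Z$,
$$\rho(\mathcal Z')+\dim C\le\dim V^2.\tag{9}$$

Choose $w'\in(C^\perp)^r$ generic over $Y$. The space $(C^\perp)^r$ contains the restriction of $w$ to $S$, so no nonzero rational polynomial vanishes on it. Hence $w'$ is generic. Also, $V'$ is $w'$-isotropic.

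From $r/2\le\eta<a\Delta/4<r\Delta/8$ we get $\Delta>4$. Choose an odd $j\in[\Delta/4,\Delta/4+2)$. Then $\eta<rj/2$ and $j<\Delta$, so $a+j<r/2<b<d$. Lemma C.2 applies and gives
$$\operatorname{td}(V'\mid w')<b(\eta-e).$$
The last $b$ columns of $Y$ lie in the space $O$ of that lemma. Therefore
$$\begin{aligned}
\operatorname{td}(Y)&=r\dim C+\operatorname{td}(Y\mid w')\\
&\le r\dim C+\operatorname{td}(V'\mid w')+a^2+b(a+e)\\
&<r\dim C+ad+b\eta.
\end{aligned}\tag{10}$$
The first step computes $\operatorname{td}(Y,w')$ in both orders. The second reveals $V'$, then its basis, then the remaining columns. The third uses the bound from Lemma C.2.

*Combining the bounds.* The cone $\mathcal Z'$ determines $L$, and $(L,Y)$ determines the rows outside $L$. Adding (8) and (10), and using (9), we get
$$\operatorname{td}(X)<r\dim V^2+d^2+K\theta .$$
This says $f(V)<K\theta$, which completes the proof of Lemma C.1. ∎

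## D Proofs of the Main Results

### D.1 Proof of Lemma 4.1

The matrix $H$ is the Gram matrix of the vectors $\Omega^{1/2}x_i\otimes x_i$, where $\Omega=I_d$ in the continuous case. Since $m\ge d$, $\Omega$ is almost surely invertible. The range of $H$ is then $\{(x_i^\top Qx_i)_i:Q\in\mathbb C^{d\times d}\}=V(X)^2$.

On the real range of $H$, the law $\mathcal N(0,H)$ has a positive density. So $k\ge D$ samples almost surely span that range. Equal ranges give mutually absolutely continuous samples, and different ranges give outputs with different ranges. ∎

### D.2 Proof of Theorem 4.2

**Proof of Part 1.** Lemmas A.4 and C.1 give the existence criterion. By Lemmas A.2 and C.1, every isotropic $V$ has $\operatorname{td}(V\mid w)\le f(V)\le d\theta$, so the dimension is at most $d\theta$. These subspaces form the zero locus of a section of $(\mathrm{Sym}^2\mathcal S^*)^{\oplus r}$, so every component has dimension at least $d(n-d)-rD=d\theta$.

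**Proof of Part 2.** Here $\theta=0$, so every isotropic $V$ is full by Lemma C.1. On the open set of full subspaces, diagonal forms generate $\mathrm{Sym}^2\mathcal S^*$. The scheme of pairs $(V,w)$ with $V$ full and $w$-isotropic is therefore a vector bundle over that set, and in particular it is smooth. By generic smoothness, its fiber over generic $w$ is reduced. The whole zero scheme is thus finite and reduced, and Lemma A.5 counts its points. ∎

### D.3 Proof of Theorem 4.3 and Corollary 4.4

By Lemma 4.1, the range of $\widetilde H$ is $V(X)^2$. Rescaling rows induces a bijection on candidates. When counting them, we may therefore assume that the entries of $X$ are algebraically independent.

**Proof of Part 2.** Take $r=d$, so that $n=D+d=N(d)$. For generic $w$, the subspace $\ker w$ is a generic point of $\mathrm{Gr}(D,n)$. By Theorem 4.2, it has exactly $2^{d^2}\mu_{d,d}>0$ square roots in $\mathrm{Gr}(d,n)$. So squaring is a dominant rational map of this degree between two Grassmannians of dimension $dD$. It follows that $V(X)^2$ is generic, and so is each of its square roots.

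A nonscalar diagonal sign matrix does not fix a generic subspace. Each candidate therefore accounts for exactly $2^{n-1}$ square roots. Since $d^2-n+1=\binom{d-1}2$, there are $\nu_d$ candidates.

For the growth rate, write $\mu_{d,r}=\int_{\mathrm{SU}(d)}\chi^r$, where $\chi$ is the character of the self-dual representation $U_d$. This character is real, and in terms of eigenangles,
$$|\chi|=\prod_{i<j}2\,|\cos((\varphi_i-\varphi_j)/2)|\le2^{\binom d2}.$$
When all $|\varphi_i|\le1/d$, we have $|\chi|\ge2^{\binom d2-1}$. This event has Haar measure $d^{-O(d^2)}$, by the volume bound for nets in operator norm. The estimate follows for even $d$. For odd $d$, apply the same lower bound with exponent $d-3$, and use $\mu_{d,d}\ge\mu_{d,d-3}\,\mu_{d,3}$. Here $\mu_{d,3}\ge1$ by Lemma A.5.

**Proof of Part 1.** Deleting coordinates shows that squaring $\mathrm{Gr}(d,n)\dashrightarrow\mathrm{Gr}(D,n)$ is also dominant for $D\le n<D+d$. Its differential is then surjective at the generic real point $V(X)$. The real fiber is locally a manifold of dimension
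$$d(n-d)-D(n-D)=\tbinom d2(D+d-n).$$
No nonscalar sign matrix fixes $V(X)$, so distinct subspaces near it give distinct candidates.

**Proof of Corollary 4.4.** Let $p_1,\dots,p_n$ span $\mathbb C^D$, and let $C$ be the column space of the matrix with these rows. Then $V(X')^2=C$ if and only if $p_i=\Phi(x_i'x_i'^\top)$ for all $i$, for some linear isomorphism $\Phi$ from symmetric matrices to $\mathbb C^D$. Here $X'$ determines $\Phi$, and $\Phi$ determines each $x_i'$ up to sign.

The linear automorphisms of the cone $\{xx^\top\}$ are the maps $Q\mapsto GQG^\top$. Hence equivalence classes of such $X'$ correspond bijectively to quadratic Veronese varieties through $[p_1],\dots,[p_n]$. For $D+d$ general points, Part 2 shows that there are $\nu_d$ of them.

**Proof of Part 3.** Apply this bijection with $p_i=x_ix_i^\top$. Only finitely many quadratic Veronese varieties contain the first $D+d$ points, so each is defined over the algebraic closure of their coordinate field. The next point is generic on the standard Veronese variety over that field. It therefore lies on none of the others, and the candidate is unique.

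Finally, suppose that $X$ and $X'$ are real with unit rows, and that $x_i'=\pm Gx_i$. Then $G$ is real, and $x_i^\top(G^\top G-I_d)x_i=0$ for all $i$. Since $V(X)$ is full, $G$ is orthogonal. Hence $(x_i'^\top x_j')^2=(x_i^\top x_j)^2$ for all $i,j$. ∎
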